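# A Short Proof of the Consistency Criterion for Defeasible and Strict Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt and Pearl showed that a non-empty set of defeasible and strict sentences, over finitely many propositional variables, is probabilistically consistent exactly when each of its non-empty subsets is confirmable. We give a short, self-contained proof of the full theorem. Necessity follows by looking at the most probable truth assignment that satisfies the antecedent of a defeasible sentence. Sufficiency follows by increasing the weight of one truth assignment. The proof needs no quasi-conjunctions, no inequality between uncertainties, no ranking functions and no explicit formula for the distribution.

## 1 Introduction

Probabilistic consistency is defined by numbers, yet it can be decided by logic alone. Take the sentences "typically, birds fly", "all penguins are birds" and "typically, penguins do not fly". To call them consistent is to say that some population containing penguins obeys the strict rule and makes exceptions to each of the other two as rare as we please. To recognize that they are consistent, we need only imagine two individuals. A flying bird that is not a penguin exemplifies the first rule and violates none. Once that rule is set aside, a flightless penguin exemplifies the third and violates none of those remaining.

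Theorem 1 of [Goldszmidt and Pearl, 89] says that the existence of such individuals always decides the matter. It extends the criterion of [Adams, 75] for purely defeasible sets, and is developed further in [Goldszmidt and Pearl, 91]. The 1989 argument is the most direct proof of the mixed statement known to us. For necessity, it combines the defaults into a *quasi-conjunction*, imports a bound on the uncertainty of that sentence from [Adams, 66], and examines three cases. For sufficiency, it builds two nested sequences of subsets, one for each kind of sentence, places a geometric distribution on the associated truth assignments, and estimates the resulting conditional probabilities.

Other treatments of defaults pass through a second semantics. With ranking functions ([Pearl, 90], [Goldszmidt and Pearl, 96]) the link to tolerance is short, but a further argument must connect ranks with numerical probabilities. The approach of [Gilio, 02] and [Biazzo et al., 02] rests on the theory of coherent conditional assessments, in which antecedents may have probability zero.

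The proof given here works directly with ordinary weights on truth assignments, and each direction comes from one observation:

- In a sufficiently accurate distribution, the heaviest assignment to which some default applies violates no default. It is too heavy to be an exception.
- Making an assignment heavier cannot hurt a sentence that it does not violate, and it pushes any sentence that it exemplifies toward certainty.

Section 2 fixes the terminology. Section 3 states the criterion and compares the two proofs, and section 4 relates it to the usual decision procedure. Section 5 gives examples and section 6 concludes. The proofs are in the appendix, where Theorem 1 is derived from the definitions alone.

## 2 Notation and Preliminary Definitions

Formulas are built from a fixed finite set of propositional variables, and $N$ is the number of truth assignments. A database $X = D \cup S$ consists of a set $D$ of *defeasible* sentences, or *defaults*, $\phi \rightarrow \psi$, and a set $S$ of *strict* sentences $\phi \Rightarrow \psi$. A truth assignment *verifies* a sentence of either kind if it satisfies $\phi \wedge \psi$, and *falsifies* it if it satisfies $\phi \wedge \neg\psi$.

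**Definition 1** (*Weighting*). A *weighting* $w$ gives each truth assignment $t$ a real weight $w(t) \geq 0$. We write $w(\phi)$ for the total weight of the assignments satisfying $\phi$. The weighting is *proper* for $X$ if $w(\phi) > 0$ for every antecedent $\phi$ occurring in $X$. In that case a sentence $x \in X$ with antecedent $\phi$ and consequent $\psi$ has the *value*

$$w(x) = \frac{w(\phi \wedge \psi)}{w(\phi)}. \tag{1}$$

A *probability assignment* is a weighting of total weight 1. Dividing a non-zero weighting by its total affects neither properness nor values.

## 3 Probabilistic Consistency and Confirmation

The notions below are those of [Goldszmidt and Pearl, 89].

**Definition 2** (*Probabilistic consistency*). An *$\varepsilon$-model* of $X$ is a probability assignment $P$, proper for $X$, with $P(d) \geq 1-\varepsilon$ for all $d \in D$ and $P(s) = 1$ for all $s \in S$. The database is *p-consistent* if it has an $\varepsilon$-model for every $\varepsilon > 0$.

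**Definition 3** (*Tolerance*). A set $Y$ of sentences *tolerates* $x$ if some truth assignment verifies $x$ and falsifies no member of $Y$.

**Definition 4** (*Confirmation*). A set containing defaults is *confirmable* if it tolerates at least one of its defaults. A non-empty set of strict sentences is *confirmable* if it tolerates each of its members.

**Theorem 1** (Goldszmidt and Pearl). A non-empty database $X$ is p-consistent if and only if all its non-empty subsets are confirmable.

The new proof dispenses with the following parts of the original.

| Task | Original proof | Present proof |
|---|---|---|
| Finding a tolerated default | Quasi-conjunction, Adams' inequality and three cases | Take a heaviest assignment |
| Accommodating strict sentences | A second nested sequence, appended to the first | Give positive weight to exactly the assignments that they allow |
| Reaching the level $1-\varepsilon$ | A geometric distribution and an estimate of its tails | Increase one weight in an induction step |

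The original necessity argument also contains a quantitative fact: one sufficiently small $\varepsilon$ decides consistency. This is not needed for Theorem 1, but it too can be recovered in a few lines.

**Theorem 2.** Let $X$ be finite and non-empty. If $X$ has an $\varepsilon$-model for some $\varepsilon > 0$ with $\varepsilon|D| < 1$, then $X$ is p-consistent.

## 4 The Procedure for Testing Consistency

For a finite database, Goldszmidt and Pearl's procedure starts with $E = D$ and keeps deleting from $E$ a default tolerated by $E \cup S$. It accepts if $E$ becomes empty and $S$ tolerates each of its own members. Otherwise it rejects.

**Corollary 1.** For finite non-empty $X$, the procedure accepts if and only if $X$ is p-consistent, whatever choices it makes.

The sufficiency proof can be read as this procedure run backwards. The deleted defaults are restored one at a time. Each is accommodated by increasing the weight of the assignment that justified its deletion.

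## 5 Examples

**Example 1** On *birds* and *penguins*. The database of the introduction is:

1. $b \rightarrow f$
2. $p \Rightarrow b$
3. $p \rightarrow \neg f$

Let $\varepsilon = 1/10$, and give weight 1 to each of the six assignments allowed by sentence 2. Raising the weight of $p \wedge b \wedge \neg f$ to 9 gives sentence 3 the value $9/10$. Raising the weight of $\neg p \wedge b \wedge f$ to 89 then gives sentence 1 the value $90/100$, and leaves sentence 3 unchanged.

The two individuals can be read back from these weights. The heaviest assignment satisfying $b$ or $p$ is the flying bird that is not a penguin. The heaviest satisfying $p$ is the flightless penguin.

**Example 2** On *lotteries*. Let $\alpha_1, \ldots, \alpha_n$, with $n \geq 2$, be satisfiable, mutually exclusive and exhaustive formulas. Let $X$ consist of the defaults $True \rightarrow \neg\alpha_i$. Every assignment falsifies one of them, so $X$ is not p-consistent. Nevertheless, giving each $\alpha_i$ probability $1/n$ yields a $(1/n)$-model. The inequality in Theorem 2 must therefore be strict.

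## 6 Conclusions

The two directions of the consistency criterion are converse facts about a single weight. A heaviest relevant assignment confirms a set of sentences, and a confirming assignment can safely be made heavy. Strict sentences only determine which assignments may carry weight. The proof of sufficiency gives slightly more than the theorem asks for: its models assign positive probability to every truth assignment that the strict sentences allow.

## Acknowledgments

Theorem 1 and the procedure are due to Goldszmidt and Pearl, building on Adams, and so is the idea of removing tolerated defaults in succession. The bound in Theorem 2 is implicit in their work, and our proof of it is a form of Adams' union bound.

Choosing a heaviest assignment is a numerical counterpart of choosing a world of least rank ([Pearl, 90], [Goldszmidt and Pearl, 96]). Heaviest worlds are also central to the big-stepped probabilities of [Snow, 99] and [Benferhat et al., 99], though here the distribution need not have any special form. Solving inequalities by making successive variables large is a standard device; for the related theory of sign patterns, see [Johnson and Stanford, 93]. Our contribution is the direct proof obtained from these ideas.

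## A Appendix: Theorems and Proofs

**Theorem 1.** A non-empty database $X$ is p-consistent if and only if all its non-empty subsets are confirmable.

**Proof of the *only if* part:** Let $P$ be an $\varepsilon$-model with $\varepsilon < 1/N$. Every antecedent is satisfied by an assignment of positive probability, and no assignment of positive probability falsifies a strict sentence. Hence every non-empty subset of $S$ is confirmable.

If $Y \subseteq X$ contains defaults, let $t$ be a most probable assignment among those satisfying the antecedent of some default in $Y$. Then $P(t) > 0$, so $t$ falsifies no strict sentence. If $t$ falsified a default $\phi \rightarrow \psi$ in $Y$, the choice of $t$ would give $P(\phi) \leq N P(t)$, and so

$$1 - P(\phi \rightarrow \psi) \;\geq\; \frac{P(t)}{P(\phi)} \;\geq\; \frac{1}{N} \;>\; \varepsilon,$$

a contradiction. Thus $t$ falsifies nothing in $Y$. Since it satisfies the antecedent of a default in $Y$, it verifies that default, and $Y$ is confirmable.

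**Proof of the *if* part:** Fix $\varepsilon > 0$, and let $W$ be the set of assignments that falsify no strict sentence. Consider only weightings that are positive on $W$ and zero elsewhere. Each $x \in X$ is verified by a member of $W$, because $S \cup \{x\}$ is confirmable. So all these weightings are proper, and they give every strict sentence the value 1.

We show by induction on the size of a finite set $E \subseteq D$ that one of them gives every default in $E$ a value of at least $1-\varepsilon$. For empty $E$, any will do. Otherwise, since $E \cup S$ is confirmable, some $t \in W$ verifies a default $d \in E$ and falsifies nothing in $E$. Take a weighting that works for $E - \{d\}$, and add $c > 0$ to the weight of $t$. As $t$ falsifies nothing in $E$, the fraction $a/b \leq 1$ that Eq. (1) assigns to a member of $E$ either stays the same or becomes

$$\frac{a+c}{b+c} \;\geq\; \frac{a}{b}.$$

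For $d$ the latter happens, and the new value tends to 1 as $c$ grows. A large enough $c$ therefore works for all of $E$.

Taking $E = D$ and normalizing gives an $\varepsilon$-model. (If $D$ is infinite, let $E$ contain one default from each of the finitely many classes with equivalent antecedents and equivalent consequents.) ∎

**Theorem 2.** Let $X$ be finite and non-empty. If $X$ has an $\varepsilon$-model for some $\varepsilon > 0$ with $\varepsilon|D| < 1$, then $X$ is p-consistent.

**Proof** Let $P$ be the model. Non-empty subsets of $S$ are confirmable as above, since that step did not use the size of $\varepsilon$. If $Y \subseteq X$ contains defaults, choose one, $d$, whose antecedent $\phi$ is most probable. Each default in $Y$ is falsified with probability at most $\varepsilon P(\phi)$, and each strict sentence with probability 0. The assignments falsifying a member of $Y$ thus have total probability at most $|D|\,\varepsilon P(\phi) < P(\phi)$. Some assignment therefore satisfies $\phi$ and falsifies nothing in $Y$, so $Y$ tolerates $d$. Theorem 1 now applies. ∎

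**Corollary 1.** For finite non-empty $X$, the procedure of section 4 accepts if and only if $X$ is p-consistent, whatever choices it makes.

**Proof** A rejection exhibits a non-empty subset, $E \cup S$ or $S$, that is not confirmable. After an acceptance, all non-empty subsets of $S$ are confirmable by the final check. Any subset $Y$ containing defaults is also confirmable, because the first of its defaults to be deleted was tolerated by a superset of $Y$. In both cases Theorem 1 gives the conclusion. ∎
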